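# Discrimination in Online Markets Revisited: A Short Proof of Learning from Reviews and the Limits of the Welfare Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Monachou and Ashlagi study a labor platform where employers learn about workers from reviews and some employers hold a pessimistic prior about a minority group. We give a short proof of their asymptotic learning theorem at full strength. A single second-moment inequality replaces stochastic approximation and covers both social groups at once.

We also revisit their other two theorems. The claim that minority workers always have lower welfare is false as stated. With discount factor $\delta$ and review probability $\eta$, it holds in every admissible market if and only if $\delta(1+\eta)\le 1$. In that range we also prove that their directed matching policy helps minority workers. Outside it, the policy can harm them.

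## 1 Introduction

Online platforms rely on reviews to inform hiring decisions, and there is evidence that reviews gradually correct pessimistic beliefs about minority workers [9]. Monachou and Ashlagi [10] model this process and state three theorems. Minority workers have lower welfare (Theorem 1). Beliefs nevertheless converge to a limit that depends on skill and not on social group (Theorem 2). A directed matching (DM) policy narrows the welfare gap (Theorem 3). We keep their numbering.

The paper [10] does not single out a main theorem. Our main target is Theorem 2, the only one whose proof there is not labelled a sketch, but we treat all three.

- **Theorem 2 is proved at full strength.** The proof is Appendix B.2, and it uses no other result of this paper.
- **Theorem 1 cannot be proved at full strength, because it is false.** We give a counterexample and a short proof on the exact range of $(\delta,\eta)$ where it holds for all markets.
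- **Theorem 3 is proved only under the condition we use for Theorem 1.** This falls short of the statement in [10]. Without the condition, the kind of equilibrium constructed there can lower minority welfare.

The counterexample rests on selection. Which employers hire, and hence which employers review, depends on current beliefs [1, 3]. Reversals of discrimination are known in other models, for Bayesian evaluators [5] and for algorithms trained on selectively labelled data [12]. We know of no earlier counterexample to Theorem 1.

On the technical side, the proof of Theorem 2 in [10] uses stochastic approximation, as does [3]. It shows by a conditional Borel–Cantelli lemma that hiring never stops, re-indexes time by reviews, and invokes a Robbins–Monro convergence theorem (see [2]). Minority workers require a second, two-dimensional application. Related results for urns go back to Hill, Lane and Sudderth [7]. Renlund [13] proves such results by martingale convergence and a crossing argument. Neri and Pinto [11] give a short quantitative treatment through a squared-error recursion, a supermartingale and Ville's inequality.

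These arguments follow a proportion, such as the belief. We follow a centered count of good reviews, which does not involve the prior. This removes the change of time, the step sizes, the martingale theorems and the separate minority case. The only limit theorem we quote is the strong law for coin tosses.

Both devices in our proof are classical. The second-moment bound is the one behind Blackwell's approachability theorem [4]. The passage through square times is Rajchman's proof of the strong law [6, §5.1].

## 2 Model

We use the model of [10], whose large-market setting extends [8].

**Agents.** In each period, positive masses $\lambda_A,\lambda_B$ of majority and minority workers arrive. So do positive masses $\lambda_N,\lambda_D$ of non-discriminating and discriminating employers. Every agent stays for $K$ periods. A worker has a fixed hidden skill $Q\in\{H,L\}$. Write $\lambda=\lambda_D/(\lambda_N+\lambda_D)$.

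**Beliefs.** Before his $k$-th period a worker has $n_k$ reviews, of which $G_k$ are good, with $G_1=n_1=0$. An employer of type $e\in\{N,D\}$ holds the belief

$$q_k^e=\frac{G_k+G_0^e}{n_k+N_0}\in(0,1).\tag{1}$$

Here $0<G_0<N_0$ are integers and $q_0=G_0/N_0$. When a $D$ employer evaluates a minority worker, $G_0^e=\beta G_0$ for a fixed $\beta\in(0,1)$. In all other cases $G_0^e=G_0$.

**Matching, actions and reviews.** Each worker meets one employer per period. Under uniform matching (UM), she is drawn uniformly at random. The $k$-th employer's utility from hiring is

$$U_k=A_k+\mathbf 1_{\{Q=H\}}+P_k .$$

The shocks $A_k$ and $P_k$ have continuous distribution functions, and their supports are the intervals $[\underline a,\overline a]$ and $[\underline p,\overline p]$. Let $\mu_P=\mathbb EP_k$. The employer hires, written $m_k=1$, exactly when her belief is at least

$$T_k=-A_k-\mu_P .$$

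After hiring she leaves a review if $R_k=1$, where $R_k$ is Bernoulli with mean $\eta\in(0,1]$. The review is good if $U_k\ge0$ and bad otherwise.

The variables $A_k,P_k,R_k$ are mutually independent and identically distributed across periods. They are independent of the past and of the current employer's type. We drop the index $k$ for a generic draw, and write $h(q)=\mathbb P(T\le q)$ for the hiring probability at belief $q$.

**Worker welfare.** For $\delta\in(0,1)$, the steady-state welfare of a worker of group $c$ and skill $Q$ is

$$W_Q^c(K)=\mathbb E\Big[\sum_{k=1}^K\delta^km_k\;\Big|\;Q,c\Big].$$

The discrimination gap is $d(Q,K)=W_Q^A(K)-W_Q^B(K)$. Steady states are defined in Appendix A.

**Assumptions.** A market is *admissible* if it satisfies the two assumptions of [10], which we impose throughout.

**Assumption 1 (Richness).** $\mathbb P(A+\mu_P\ge0)>0$, $\ \underline a+\mu_P+q_0\le0$, $\ \underline a+\overline p>0$ and $\overline a+1+\underline p<0$.

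**Assumption 2 (Balanced market).** $\lambda_A+\lambda_B=\lambda_N+\lambda_D$.

By the first two inequalities of Assumption 1, the support of $T$ contains $[0,q_0]$, and

$$0<h(0)<h(\beta q_0)<h(q_0).\tag{2}$$

## 3 Effects of Biased Priors

**Discrimination and welfare.** Let $V_Q(j)$ be the welfare of a minority worker of skill $Q$ whose employers are independently of type $D$ with probability $j$. Under UM,

$$W_Q^A(K)=V_Q(0),\qquad W_Q^B(K)=V_Q(\lambda).\tag{3}$$

An unbiased employer may offer a job that a biased one would withhold. That job pays at once, but it may bring a review that costs later jobs. The next two lemmas show that either effect can dominate.

**Lemma 1.** *The function $V_Q$ is strictly decreasing on $[0,1]$ if*

$$\eta\,(1-h(0))\sum_{i=1}^{K-1}\delta^i<1.\tag{4}$$

**Lemma 2.** *Suppose $\delta(1+\eta)>1$, and fix $Q$ and any balanced arrival rates. There is an admissible market in which $V_Q$ is strictly increasing on $[0,1]$ for all sufficiently large $K$.*

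If $\delta(1+\eta)\le1$, then $\eta\delta/(1-\delta)\le1$, so (4) holds. Together with (3), the lemmas therefore give the corrected welfare theorem.

**Theorem 1 (Range of the welfare gap).** *Consider the steady state under UM.*

*(a) Under (4), we have $W_Q^B(K)<W_Q^A(K)$ for both skill levels. In particular, this holds in every admissible market and for every $K$ when $\delta(1+\eta)\le1$.*

*(b) If $\delta(1+\eta)>1$, then for either choice of $Q$ there is an admissible market with $W_Q^B(K)>W_Q^A(K)$ for all sufficiently large $K$.*

The sketch in [10] argues first for small $\delta$ and then rescales to reach every $\delta<1$. Part (b) shows that the second step cannot be repaired.

**Asymptotic learning.** Now let the worker's lifetime be infinite. The probability that a review written at belief $q$ is good is

$$f_Q(q)=\mathbb P\big(A+\mathbf 1_{\{Q=H\}}+P\ge0\;\big|\;A+q+\mu_P\ge0\big).$$

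**Theorem 2 (Asymptotic learning [10]).** *For each $Q$, the equation $f_Q(q)=q$ has a unique solution $q_\infty(Q)$. For a worker of skill $Q$ in either social group, and for both $e\in\{N,D\}$,*

$$q_k^e\to q_\infty(Q)\quad\text{almost surely}.$$

*The limit depends neither on the social group nor on the priors, and $q_\infty(H)>q_\infty(L)$.*

The idea is to count good reviews in excess of the limiting proportion, $X_k=G_k-q_\infty(Q)\,n_k$. A higher belief attracts employers who are harder to please. So once $|X_k|>N_0$, the count has no outward drift, whichever prior the next employer holds. Its second moment then grows at most linearly, and so $X_k=o(k)$. Since $n_k$ grows linearly, beliefs converge.

The proof never uses the distribution of employer types. It therefore applies to adaptive matching policies as well as to UM.

## 4 Policy Design

### 4.1 Identifying employer types

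The platform tracks the posterior log-odds $l$ that an employer is of type $D$. They start at $l_1=\log(\lambda_D/\lambda_N)$, and each hiring decision adds its log-likelihood ratio. An employer is permanently *identified* when $l$ first leaves $[-\theta_N,\theta_D]$. She is identified as $D$ if $l>\theta_D$, and as $N$ if $l<-\theta_N$.

Decisions about majority workers leave $l$ unchanged. Rejecting a newly arrived minority worker adds

$$z=\log\frac{1-h(\beta q_0)}{1-h(q_0)}\in(0,\infty].$$

Theorem 3 of [10] asks for large $K,\theta_N,\theta_D$. We make this explicit by choosing, in order,

$$\theta_D>|l_1|,\qquad K\ge2\ \text{ with }\ l_1+(K-1)z>\theta_D,\qquad \theta_N>|l_1|+K\log\frac1{h(0)}.\tag{5}$$

A rejection never lowers $l$, and a hire lowers it by at most $\log(1/h(0))$. Under (5), nobody is ever identified as $N$. The construction in [10, Lemma C.2] also takes $\theta_N$ out of reach in this way.

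### 4.2 The directed matching policy

When nobody is identified as $N$, all minority workers remain in the *learning pool* of [10]. Their mass is $M=K\lambda_B$. DM then amounts to selecting a mass $M$ of employers in the following order of priority, uniformly within each class:

1. unidentified employers who have already met a minority worker;
2. newly arrived employers;
3. older employers who have never met a minority worker;
4. employers identified as $D$.

Selected employers are matched uniformly with minority workers, and the rest uniformly with majority workers. Class 4 is used only when majority workers cannot absorb all of it.

**Lemma 3.** *Under (5), DM has a steady state. In every steady state, the share $j$ of $D$ employers among those matched to minority workers satisfies $j<\lambda$.*

The reason is conservation of mass. Majority workers receive more than their share of $D$ employers, so minority workers receive less.

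In such a steady state, minority welfare is $V_Q(j)$ and majority welfare is still $V_Q(0)$. Lemmas 1–3 thus give the following.

**Theorem 3 (Directed matching).** *Assume (5). Then DM has a steady state, and every steady state satisfies $W^A_{Q,\mathrm{DM}}(K)=W^A_{Q,\mathrm{UM}}(K)$. Moreover, in every steady state:*

*(a) Under (4), and in particular if $\delta(1+\eta)\le1$, both skill levels satisfy $W^B_{Q,\mathrm{DM}}(K)>W^B_{Q,\mathrm{UM}}(K)$ and $d_{\mathrm{DM}}(Q,K)<d_{\mathrm{UM}}(Q,K)$.*

*(b) For the market and skill level of Lemma 2 and all sufficiently large $K$, we have $W^B_{Q,\mathrm{DM}}(K)<W^B_{Q,\mathrm{UM}}(K)$.*

## 5 Conclusion and Open Questions

Learning from reviews in this model follows from one inequality for a centered review count. The welfare conclusions are more delicate, because an extra job can harm a patient worker.

Two questions remain open. Which natural conditions on the shocks, such as log-concavity, restore the welfare gap for every $\delta$? And when (4) fails, can DM always help minority workers with some thresholds outside (5)? Theorem 3(b) does not exclude this.

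# Appendix

## A Large Markets

A worker's history lists his past hiring outcomes and reviews. An employer's history lists her past decisions, together with the group and history of each worker she met.

A *profile* assigns a mass to each worker state (group, skill, history) and each employer state (type, history). At every age $1,\dots,K$, the totals for each employer type, and for each worker group and skill, equal the arrival masses. We omit employer histories that are impossible for both types. Profiles form a compact convex subset of a finite-dimensional space. A *steady state* is a profile that is unchanged by one period of matching, decisions, departures and arrivals.

Under UM, a worker meets a $D$ employer with probability $\lambda$ whatever his history. This determines the worker masses by recursion on age. These in turn determine the employer masses by recursion on age. So the steady state exists and is unique. Every employer treats a majority worker as an $N$ employer treats a minority worker, which gives (3).

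## B Proofs from Section 3

### B.1 Welfare

***Proof of Lemma 1.*** Fix the types of a minority worker's $K$ employers. Change employer $k$ from $D$ to $N$, keeping all random draws the same. The two runs differ only on the event $E=\{q_k^D<T_k\le q_k^N\}$, where the worker gains $\delta^k$.

He can lose the job in a later period $t$ only if $R_k=1$ and $T_t>0$. These two events and $E$ are independent. His expected gain is therefore at least

$$\mathbb P(E)\,\delta^k\Big(1-\eta\,(1-h(0))\sum_{i=1}^{K-k}\delta^i\Big).$$

This is nonnegative by (4). For $k=1$ it is positive, since $\mathbb P(E)=h(q_0)-h(\beta q_0)>0$.

Now take independent uniform variables $\xi_k$ on $[0,1]$, and let employer $k$ be of type $D$ when $\xi_k\le j$. Lowering $j$ only changes employers from $D$ to $N$, and it changes the first with positive probability. So it strictly raises $V_Q(j)$. ∎

***Proof of Lemma 2.*** *The market.* Take $G_0=1$, $N_0=2$, $\beta=4/5$ and a small $\varepsilon>0$. Let $T$ and $Y$ be independent mixtures of uniform distributions:

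| Variable | Component | Weight | Interval |
|---|---|---|---|
| $T$ | easy | $1-\varepsilon-\varepsilon^2$ | $[0.34,\,0.36]$ |
| $T$ | demanding | $\varepsilon$ | $[0.44,\,0.46]$ |
| $T$ | exceptional | $\varepsilon^2$ | $[-1,\,1]$ |
| $Y$ | ordinary | $1-\varepsilon^2$ | $[0.39,\,0.41]$ |
| $Y$ | exceptional | $\varepsilon^2$ | $I$ |

Choose the midpoint of the bounded interval $I$ so that $\mathbb EY=\mathbf 1_{\{Q=H\}}$, and its length so that $I\supseteq[-3,3]$. Set $A=-T$ and $P=Y-\mathbf 1_{\{Q=H\}}$.

Then $\mu_P=0$, the support of $A$ is $[-1,1]$, and the support of $P$ is an interval containing $[-3,2]$. So Assumption 1 holds. A review is good exactly when $Y\ge T$.

*The rejection probability.* Fix a period $t$ and employer types $e_1,\dots,e_t$. Outside an event of probability $O(t^2\varepsilon^2)$, the first $t$ periods contain no exceptional draw and at most one demanding employer. Then reviews by easy employers are good, and a review by the demanding employer is bad.

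Without a bad review, all beliefs are at least $0.4$, so every easy employer hires. If the demanding employer comes in period $k\le t$, there are three cases.

- The worker already has a review. Beliefs are at least $1.8/3$ in period $k$ and at least $1.8/4$ afterwards. He is always hired.
- He has no review and $e_k=D$. Her belief is $0.4$. He is rejected in period $k$ and in no other period.
- He has no review and $e_k=N$. Her belief is $0.5$, so she hires. If she leaves no review, he is always hired. If she leaves one, beliefs fall to at most $1/3$, and every later easy employer rejects him.

The event that period $k$ has the only demanding employer and no draw is exceptional has probability $\varepsilon+O(t\varepsilon^2)$. Given this event, the worker has no review before period $k$ with probability $(1-\eta)^{k-1}$, where $0^0=1$. Hence

$$\mathbb P(m_t=0\mid e_1,\dots,e_t)=\varepsilon\Big[(1-\eta)^{t-1}\mathbf 1_{\{e_t=D\}}+\eta\sum_{k<t}(1-\eta)^{k-1}\mathbf 1_{\{e_k=N\}}\Big]+O(t^2\varepsilon^2),$$

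with an absolute implied constant.

*The derivative.* Let the types be independent, each equal to $D$ with probability $j$. The bracket has expectation

$$j(1-\eta)^{t-1}+(1-j)\big(1-(1-\eta)^{t-1}\big).$$

For any function $r$ of the $t$ types, the product rule gives $\big|\frac{d}{dj}\mathbb Er\big|\le2t\max|r|$. Apply this to the error term, multiply by $\delta^t$, and sum over $t$. Since $\sum_t t^3\delta^t<\infty$,

$$V_Q'(j)=\varepsilon S_K+O(\varepsilon^2),\qquad S_K=\sum_{t=1}^K\delta^t\big(1-2(1-\eta)^{t-1}\big),$$

where the implied constant depends only on $\delta$. Finally,

$$\lim_{K\to\infty}S_K=\frac{\delta\,\big(\delta(1+\eta)-1\big)}{(1-\delta)(1-\delta+\delta\eta)}>0 .$$

So one sufficiently small $\varepsilon$ gives $V_Q'>0$ on $[0,1]$ for all sufficiently large $K$. ∎

Long lifetimes are not essential. For $\eta=1$ and $\delta=0.9$ we have $S_3=-\delta+\delta^2+\delta^3=0.639$, so the reversal already occurs with $K=3$.

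### B.2 Asymptotic learning

***Proof of Theorem 2.*** *The limit.* We have $f_Q(q)=\mathbb E[s_Q(T)\mid T\le q]$, where

$$s_Q(x)=\mathbb P\big(P+\mathbf 1_{\{Q=H\}}\ge x+\mu_P\big)$$

is nonincreasing. Raising $q$ adds only weakly smaller values to this average, so $f_Q$ is nonincreasing. It is continuous on $[0,1]$ because $T$ has no atoms and $h(0)>0$. As it takes values in $[0,1]$, it has exactly one fixed point $q_\infty(Q)$. Neither the priors nor the social group appear in $f_Q$.

By Assumption 1, $[-a-1,-a]\subset(\underline p,\overline p)$ for every $a\in[\underline a,\overline a]$. Thus $s_H(T)>s_L(T)$, and so $f_H>f_L$. The decreasing function $f_H(q)-q$ is then positive at $q_\infty(L)$. Hence $q_\infty(H)>q_\infty(L)$.

*Convergence.* Write $q_*=q_\infty(Q)$ and $X_k=G_k-q_*n_k$. Then $X_1=0$ and $|X_{k+1}-X_k|\le1$. By (1),

$$q_k^e-q_*=\frac{X_k+b^e}{n_k+N_0},\qquad\text{where } b^e=G_0^e-q_*N_0\in[-N_0,N_0].\tag{6}$$

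Given the past and the type $e$ of employer $k$, the increment $X_{k+1}-X_k$ has mean

$$u_k=\eta\,h(q_k^e)\,\big(f_Q(q_k^e)-f_Q(q_*)\big)\in[-1,1].$$

Since $f_Q$ is nonincreasing, (6) gives $(X_k+b^e)\,u_k\le0$, and so $X_ku_k\le N_0$. Therefore

$$\mathbb EX_{k+1}^2\le\mathbb EX_k^2+2N_0+1 .$$

It follows that $\mathbb EX_k^2\le(2N_0+1)k$. Thus $\sum_i(X_{i^2}/i^2)^2$ has finite expectation, and $X_{i^2}/i^2\to0$ almost surely. For $i^2\le k<(i+1)^2$ we have $|X_k|\le|X_{i^2}|+2i$. So $X_k/k\to0$ almost surely.

Finally, every employer with $T_k\le0$ and $R_k=1$ hires and leaves a review, whatever her belief. By the strong law for i.i.d. Bernoulli variables, $\liminf_k n_k/k\ge\eta\,h(0)>0$ almost surely. So (6) tends to zero almost surely for both $e$. ∎

## C Proofs from Section 4

***Proof of Lemma 3.*** *Existence.* Let $c_i$ be the mass of class $i$ in a profile. The mass selected from that class is

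$$\min\big\{c_i,\ (M-c_1-\dots-c_{i-1})^+\big\},$$

and it is divided proportionally among the states of the class. The mass selected from a single state is continuous in the profile where $c_i>0$. It lies between $0$ and $c_i$, so it is also continuous where $c_i=0$.

The next profile is polynomial in these masses and the current profile, because uniform matching divides only by the constants $K\lambda_A$ and $K\lambda_B$. Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of Euclidean space has a fixed point. Hence a steady state exists.

*Some employers are identified.* Fix any steady state. If $c_1\ge M$, then only class 1 is selected. No employer then has a first meeting with a minority worker, so $c_1=0$ by induction on age, a contradiction. Thus $c_1<M$. All of class 1 is selected, along with a positive fraction of the new arrivals.

In each period, a selected $D$ employer meets and rejects a newly arrived minority worker with probability $(1-h(\beta q_0))/K>0$. By (5), a new arrival is identified after at most $K-1$ consecutive such rejections, and she remains selected until then. Hence $c_4>0$.

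*Counting $D$ employers.* Matching depends on an employer's history and not on her type. By induction on age, the ratio of $D$ mass to $N$ mass at any occupied history is therefore $\exp(l)$. In particular, classes 2 and 3 have $D$-share exactly $\lambda$.

Split class 4 by current age and by history at the time of identification. By stationarity, each part has the composition it had when it was identified, at which time $l>\theta_D>l_1$. So class 4 has $D$-share greater than $\lambda$.

Majority workers meet only classes 2, 3 and 4. They meet a positive mass of class 4, because that class is nonempty and has the lowest priority, and $M$ is less than the total employer mass. Selection within each class is uniform, so their employers have $D$-share $j_A>\lambda$. Counting all $D$ employers and using Assumption 2 gives

$$\lambda_A\,j_A+\lambda_B\,j=(\lambda_A+\lambda_B)\,\lambda .$$

Therefore $j<\lambda$. ∎
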